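# A short proof of the rate of convergence of a general estimator for the extreme value index

Claude

*Autonomous unpublished manuscript*

## Abstract

Gardes (2015) estimates an extreme value index of arbitrary sign by applying a trimmed and weighted moment functional to the inverse of an estimated survival function. His main theorem assumes a second-order condition on the tail and a uniform bound on the relative error of the estimated survival function at intermediate levels. It states that the index estimator converges at the rate of this bound. We give a short, self-contained proof of the theorem under the same assumptions. The estimated quantile is enclosed between two true quantiles, which removes the need for a discretization and for Vervaat's lemma. The moment equation is inverted by means of a single covariance identity, valid for every real value of the index.

**Keywords.** Extreme value index, moment estimator, generalized inverse, consistency, rate of convergence.

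**AMS Subject Classifications.** 62G05; 62G20; 62G32.

## 1 Introduction

Assessing the risk of an exceptional rainfall or financial loss requires a model for the upper tail of a survival function $S(\cdot)$. Write $S^{\leftarrow}(\cdot)$ for its generalized inverse and, for $s\in\mathbb R$ and $u>0$, let
$$
\ell_s(u):=\int_u^1 t^{-s-1}\,dt .
$$
The usual model is that, for some $\gamma\in\mathbb R$ and some positive function $a(\cdot)$,
$$
\lim_{\alpha\to0}\frac{S^{\leftarrow}(u\alpha)-S^{\leftarrow}(\alpha)}{a(\alpha^{-1})}=\ell_\gamma(u),\qquad u\in(0,1]. \tag{1}
$$
The number $\gamma$ is the extreme value index. We refer to de Haan and Ferreira [6] for background.

**Estimation of the index** For an independent sample from $S(\cdot)$, Hill's estimator [8] covers the case $\gamma>0$, and the moment estimator of Dekkers *et al.* [1] covers all $\gamma\in\mathbb R$. Drees [2] studied estimators that are smooth functionals of the empirical tail quantile function. Other sampling schemes have been treated by specific methods, see Stupfler [10] for random covariates and Einmahl *et al.* [3] for heteroscedastic extremes.

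Gardes [4] proposed a procedure common to these schemes. One fixed functional is applied to the inverse of an estimator $\hat S_n(\cdot)$ of $S(\cdot)$. Under a second-order version of (1), his Theorem 1 transfers the rate of the relative error of $\hat S_n(\cdot)$ to the resulting estimator of $\gamma$.

**The existing proof** The only proof of this theorem that we know of is the original one. It rests on four auxiliary results, Lemmas 1, 3, 4 and 5 of [4]. The second-order condition is inverted by Vervaat's lemma [11]. The estimator $\hat S_n(\cdot)$ is then inverted on a grid of increasing size, with the help of a criterion for boundedness in probability taken from [5]. Logarithms of quantiles are expanded separately for $\gamma>0$ and $\gamma\le0$. Finally, a ratio of moments is shown to be monotone through explicit formulas for its derivative, and the limit of that derivative at the origin is computed apart.

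**Purpose of the paper** We prove the same theorem by a shorter route, based on three observations.

- A bound on $\hat S_n/S$ over an interval places $\hat S_n^{\leftarrow}(p)$ between two values of $S^{\leftarrow}(\cdot)$. The second-order condition applies to these values as it stands, so it is never inverted. Two test functions provide the required interval, and the rest of the argument is deterministic.
- The passage to logarithms is a single Lipschitz estimate, whatever the sign of $\gamma$.
- The derivative of the ratio of moments is a negative multiple of the covariance of two decreasing functions. This holds on the whole real line, so the origin needs no separate study.

The estimator and the theorem are due to Gardes, and the tools are classical. Bounding quantiles by monotonicity is the standard argument for sample quantiles [9, Section 2.3], and it also underlies Vervaat's lemma. Separating the quantile estimate from the smoothness of the functional is the viewpoint of [2]. The logarithmic limit is the one behind the moment estimator [6, Section 3.5]. The covariance argument is Chebyshev's integral inequality [7, Section 2.17], and a symmetrized double integral already occurs, after several reductions, in [4, Lemma 1]. Our contribution is the way these tools are combined. No result from these references is used in the proofs.

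The estimator and the theorem are recalled in Section 2. Section 3 contains concluding remarks, and the proofs are gathered in Section 4.

## 2 Estimation of the extreme value index

We work in the setting of [4].

**(F)** The survival function $S(\cdot)$ satisfies (1) and equals $1$ on $(-\infty,0)$. Its estimator $\hat S_n:[0,\infty)\to[0,1]$ is non-increasing and right-continuous.

Nothing is assumed about the data from which $\hat S_n(\cdot)$ is computed. For a non-increasing and right-continuous function $G(\cdot)$ on $[0,\infty)$, we set $G^{\leftarrow}(p):=\inf\{y\ge0:\ G(y)\le p\}$, so that for all $y\ge0$,
$$
G^{\leftarrow}(p)\le y\iff G(y)\le p. \tag{2}
$$
We also write $\gamma_+:=\max(\gamma,0)$ and $\gamma_-:=\min(\gamma,0)$. The function $\ell_s(u)$ is denoted by $L_s(1/u)$ in [4].

### 2.1 Definition of the functional $\mathcal T$

Fix $\eta\in(0,1)$ and a positive, bounded, measurable function $\varphi(\cdot)$ on $[\eta,1]$. Let
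$$
\langle f\rangle:=\int_\eta^1 f(u)\varphi(u)\,du\qquad\text{and}\qquad \Psi(s):=\frac{\langle \ell_s\rangle^2}{\langle \ell_s^2\rangle},\quad s\in\mathbb R .
$$
Lemma 1 below shows that $\Psi(\cdot)$ is strictly decreasing. For a non-increasing function $U(\cdot)$, a level $\alpha\in(0,1)$ and $\delta\in\{1,2\}$, put
$$
\mathcal T^{(\delta)}(U|\alpha):=\frac1{\langle \ell_0\rangle^{\delta}}\int_\eta^1\left(\ln\frac{U(u\alpha)}{U(\alpha)}\right)^{\delta}\varphi(u)\,du .
$$
The functional of [4] is
$$
\mathcal T(U|\alpha):=\mathcal T^{(1)}(U|\alpha)+\Psi^{-1}\left(\max\left\{\frac{[\mathcal T^{(1)}(U|\alpha)]^2}{\mathcal T^{(2)}(U|\alpha)},\,\Psi(0)\right\}\right), \tag{3}
$$
whenever this expression makes sense. The first term is designed to recover $\gamma_+$ and the second one $\gamma_-$.

### 2.2 Consistency

Let $(\alpha_n)$ and $(\tau_n)$ be positive sequences tending to $0$, and set
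$$
q_n:=S^{\leftarrow}(\alpha_n),\qquad a_n:=a(\alpha_n^{-1}),\qquad b_n:=a_n/q_n .
$$
The two assumptions are those of [4]. The first one quantifies the convergence in (1).

**(A.1)** For some $0<\kappa_1<\eta$ and $\kappa_2>1$,
$$
\sup_{u\in[\kappa_1,\kappa_2]}\left|\frac{S^{\leftarrow}(u\alpha_n)-q_n}{a_n}-\ell_\gamma(u)\right|=o(\tau_n)\qquad\text{and}\qquad b_n-\gamma_+=o(\tau_n).
$$

The second one bounds the relative error of $\hat S_n(\cdot)$.

**(A.2)** Whenever non-random functions $y_n(\cdot)$ satisfy $(y_n(u)-S^{\leftarrow}(u\alpha_n))/a_n\to0$ for every $u\in[\eta,1]$, one has
$$
\sup_{u\in[\eta,1]}\left|\frac{\hat S_n(y_n(u))}{S(y_n(u))}-1\right|=\mathcal O_{\mathbb P}(\tau_n).
$$

**Theorem 1** (Gardes [4, Theorem 1]). *Assume **(F)**, **(A.1)** and **(A.2)**. Then $\hat\gamma_n:=\mathcal T(\hat S_n^{\leftarrow}|\alpha_n)$ is well defined with probability tending to one, and*
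$$
|\hat\gamma_n-\gamma|=\mathcal O_{\mathbb P}(\tau_n).
$$

The proof uses slightly less than is assumed. In **(A.1)**, both terms $o(\tau_n)$ may be replaced by $\mathcal O(\tau_n)$. Condition **(A.2)** is applied only to the two sequences
$$
y_n^{\pm}(u):=q_n+a_n\left(\ell_\gamma(u)\pm\sqrt{\tau_n}\right),\qquad u\in[\eta,1], \tag{4}
$$
for which the convergence required in **(A.2)** is uniform in $u$.

## 3 Conclusion

Theorem 1 follows from one probabilistic bound, equation (5) below, and a deterministic argument. As a by-product, suppose that **(F)** and **(A.1)** hold and that the suprema in **(A.2)** for the two sequences (4) are almost surely $\mathcal O(\tau_n)$. Applying the deterministic argument for each integer $M$ then gives $\hat\gamma_n-\gamma=\mathcal O(\tau_n)$ almost surely. Checking **(A.2)** in a particular model is a separate question, studied in [4, Section 3] and not revisited here.

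## 4 Proofs

### 4.1 Preliminary results

The first lemma allows us to solve the moment equation.

**Lemma 1.** *The function $\Psi(\cdot)$ is continuously differentiable and $\Psi'(s)<0$ for all $s\in\mathbb R$. In particular, $\Psi^{-1}(\cdot)$ is continuously differentiable on the open interval $\Psi(\mathbb R)$.*

**Proof of Lemma 1** – Both $\ell_s(u)$ and $\partial_s\ell_s(u)=\int_u^1\ln(1/t)\,t^{-s-1}dt$ are continuous in $(s,u)\in\mathbb R\times[\eta,1]$. Hence $\Psi(\cdot)$ is continuously differentiable, and we may differentiate under the integral sign.

Fix $s$. On $[\eta,1)$, put $f:=\ell_s>0$ and $m:=\partial_s\ell_s/\ell_s$. The number $m(u)$ is a weighted mean of $\ln(1/t)$ over $t\in[u,1]$, so $m(u)<\ln(1/u)$. Therefore
$$
f'(u)=-u^{-s-1}<0\qquad\text{and}\qquad m'(u)=\frac{u^{-s-1}}{f(u)}\big(m(u)-\ln(1/u)\big)<0 .
$$
Moreover,
$$
\begin{aligned}
\frac{\Psi'(s)}{\Psi(s)}&=2\,\frac{\langle fm\rangle}{\langle f\rangle}-2\,\frac{\langle f^2m\rangle}{\langle f^2\rangle}\\
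&=-\frac1{\langle f\rangle\langle f^2\rangle}\int_\eta^1\!\!\int_\eta^1\big(f(u)-f(v)\big)\big(m(u)-m(v)\big)f(u)f(v)\varphi(u)\varphi(v)\,du\,dv,
\end{aligned}
$$
as one sees by expanding the product. Since $f$ and $m$ are strictly decreasing, the integrand is positive for distinct $u,v\in[\eta,1)$. Thus $\Psi'(s)<0$. ∎

The second lemma turns a relative error on a survival function into a change of quantile level.

**Lemma 2.** *Let $G(\cdot)$ be non-increasing and right-continuous on $[0,\infty)$, and let $t\in(0,1)$ and $p>0$. Suppose that $(1-t)S\le G\le(1+t)S$ on an interval $I\subset[0,\infty)$ whose interior contains the two points $z^\pm:=S^{\leftarrow}(p/(1\pm t))$. Then $z^-\le G^{\leftarrow}(p)\le z^+$.*

**Proof of Lemma 2** – We use (2) for both $S(\cdot)$ and $G(\cdot)$. First, $G(z^+)\le(1+t)S(z^+)\le p$, so $G^{\leftarrow}(p)\le z^+$. Next, if $y\in I$ and $y<z^-$, then $G(y)\ge(1-t)S(y)>p$, so $G^{\leftarrow}(p)>y$. Let $y\uparrow z^-$. ∎

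### 4.2 Proof of the main result

**Proof of Theorem 1** –

*Step 1: reduction to a deterministic statement.* Let
$$
I_n:=\left[\,q_n-a_n\sqrt{\tau_n},\ \ q_n+a_n\left(\ell_\gamma(\eta)+\sqrt{\tau_n}\right)\right].
$$
Since $\ell_\gamma(\kappa_2)<0<\ell_\gamma(\eta)<\ell_\gamma(\kappa_1)$, condition **(A.1)** shows that, for large $n$, this interval lies strictly between $S^{\leftarrow}(\kappa_2\alpha_n)$ and $S^{\leftarrow}(\kappa_1\alpha_n)$. In particular, $I_n\subset[0,\infty)$ and $S>0$ on $I_n$.

By **(A.1)** again, the functions $y_n^\pm(\cdot)$ in (4) are admissible in **(A.2)**. As $\ell_\gamma(\cdot)$ maps $[\eta,1]$ onto $[0,\ell_\gamma(\eta)]$, the union of their ranges is $I_n$ as soon as $2\sqrt{\tau_n}\le\ell_\gamma(\eta)$. Hence
$$
E_n:=\sup_{y\in I_n}\left|\frac{\hat S_n(y)}{S(y)}-1\right|=\mathcal O_{\mathbb P}(\tau_n). \tag{5}
$$

Fix $M>0$. By (5), $\limsup_n\mathbb P(E_n>M\tau_n)$ tends to $0$ as $M\to\infty$. It is therefore enough to show that, on the event $\{E_n\le M\tau_n\}$ and for large $n$, the estimator is well defined and $\hat\gamma_n=\gamma+\mathcal O(\tau_n)$. We work on this event from now on. The constants in $\mathcal O(\cdot)$ and the meaning of "large $n$" may depend on $M$, but they are non-random and do not depend on $u\in[\eta,1]$.

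*Step 2: quantiles.* Let $t_n:=M\tau_n$. For large $n$, the numbers $u/(1\pm t_n)=u+\mathcal O(\tau_n)$ belong to $[\kappa_1,\kappa_2]$, where $\ell_\gamma(\cdot)$ is Lipschitz. Thus **(A.1)** gives
$$
S^{\leftarrow}\!\left(\frac{u\alpha_n}{1\pm t_n}\right)=q_n+a_n\big(\ell_\gamma(u)+\mathcal O(\tau_n)\big).
$$
Since $\tau_n=o(\sqrt{\tau_n})$, both points are interior to $I_n$ for large $n$. By Lemma 2, they enclose $\hat S_n^{\leftarrow}(u\alpha_n)$. Consequently,
$$
\hat S_n^{\leftarrow}(u\alpha_n)=q_n\big(1+b_nx_n(u)\big)\qquad\text{with}\qquad x_n(u)=\ell_\gamma(u)+\mathcal O(\tau_n). \tag{6}
$$

*Step 3: logarithms.* Consider
$$
H(b,x):=\int_0^x\frac{dw}{1+bw},
$$
which equals $b^{-1}\ln(1+bx)$ for $b\ne0$ and $x$ for $b=0$. This function is continuously differentiable on the open set $\{1+bx>0\}$. It is therefore Lipschitz on a rectangular neighborhood of the segment $\{\gamma_+\}\times[0,\ell_\gamma(\eta)]$. By (6) and **(A.1)**, the point $(b_n,x_n(u))$ lies in this neighborhood for large $n$. In particular, $\hat S_n^{\leftarrow}(u\alpha_n)>0$.

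Furthermore, $H(\gamma_+,\ell_\gamma(u))=\ell_{\gamma_-}(u)$. This is immediate when $\gamma_+=0$, and otherwise it follows from $1+\gamma\ell_\gamma(u)=u^{-\gamma}$. As $\ell_{\gamma_-}(1)=0$, we obtain
$$
f_n(u):=\frac1{b_n}\ln\frac{\hat S_n^{\leftarrow}(u\alpha_n)}{\hat S_n^{\leftarrow}(\alpha_n)}=H\big(b_n,x_n(u)\big)-H\big(b_n,x_n(1)\big)=\ell_{\gamma_-}(u)+\mathcal O(\tau_n). \tag{7}
$$

*Step 4: moments.* Integrating (7) and its square gives $\langle f_n^\delta\rangle=\langle\ell_{\gamma_-}^\delta\rangle+\mathcal O(\tau_n)$ for $\delta\in\{1,2\}$, and both limits are positive. Since $\gamma_+=0$ or $\gamma_-=0$, we have $\gamma_+\langle\ell_{\gamma_-}\rangle=\gamma_+\langle\ell_0\rangle$. The first term in (3) is therefore
$$
\mathcal T^{(1)}(\hat S_n^{\leftarrow}|\alpha_n)=b_n\frac{\langle f_n\rangle}{\langle\ell_0\rangle}=\gamma_++\mathcal O(\tau_n). \tag{8}
$$
In the second term, the factors $b_n$ and $\langle\ell_0\rangle$ cancel:
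$$
\rho_n:=\frac{[\mathcal T^{(1)}(\hat S_n^{\leftarrow}|\alpha_n)]^2}{\mathcal T^{(2)}(\hat S_n^{\leftarrow}|\alpha_n)}=\frac{\langle f_n\rangle^2}{\langle f_n^2\rangle}=\Psi(\gamma_-)+\mathcal O(\tau_n).
$$
By Lemma 1, $\rho_n\in\Psi(\mathbb R)$ for large $n$, and $\Psi^{-1}(\rho_n)=\gamma_-+\mathcal O(\tau_n)$. Since $\Psi^{-1}(\cdot)$ is decreasing and $\gamma_-\le0$,
$$
\Psi^{-1}\big(\max\{\rho_n,\Psi(0)\}\big)=\min\{\Psi^{-1}(\rho_n),0\}=\gamma_-+\mathcal O(\tau_n). \tag{9}
$$
Thus $\hat\gamma_n$ is well defined, and adding (8) and (9) yields $\hat\gamma_n=\gamma+\mathcal O(\tau_n)$. ∎

## References

[1] Dekkers, A.L.M., Einmahl, J.H.J. and de Haan, L. (1989). A moment estimator for the index of an extreme-value distribution, *The Annals of Statistics*, **17(4)**, 1833–1855.

[2] Drees, H. (1998). On smooth statistical tail functionals, *Scandinavian Journal of Statistics*, **25(1)**, 187–210.

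[3] Einmahl, J.H.J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes, *Journal of the Royal Statistical Society, Series B*, **78(1)**, 31–51.

[4] Gardes, L. (2015). A general estimator for the extreme value index: applications to conditional and heteroscedastic extremes, *Extremes*, **18(3)**, 479–510. Numbering follows the version hal-01075824v3.

[5] Gardes, L. and Stupfler, G. (2015). Estimating extreme quantiles under random truncation, *TEST*, **24**, 207–227.

[6] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*, Springer.

[7] Hardy, G.H., Littlewood, J.E. and Pólya, G. (1952). *Inequalities*, second edition, Cambridge University Press.

[8] Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution, *The Annals of Statistics*, **3(5)**, 1163–1174.

[9] Serfling, R.J. (1980). *Approximation Theorems of Mathematical Statistics*, Wiley.

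[10] Stupfler, G. (2013). A moment estimator for the conditional extreme-value index, *Electronic Journal of Statistics*, **7**, 2298–2343.

[11] Vervaat, W. (1972). Functional central limit theorems for processes with positive drift and their inverses, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **23**, 245–253.
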